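# Maximum-Variance Active Learning Wastes Derivative Information in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient observations lower the predictive covariance of a Gaussian process on every fixed design. We show that an active learner which maximises this covariance can lose the entire benefit in rate. For Matérn kernels of every smoothness $\nu>1$, in every dimension $d$, and under D-, A- and E-optimality, its worst-case squared error over initial designs after $n$ queries has exact order $n^{-2\nu/(2\nu+d)}$. This is the rate without gradients, and random sampling beats it by a power of $n$. For $\nu=3/2$ on an interval with exact gradients, the failure occurs from every initial design. Scoring the gradients together with the values restores the optimal rate.

## 1 Introduction

Active learning (AL) selects inputs in order to reach a given accuracy with few measurements. Its batch version (BAL) selects several inputs per round. In Gaussian process (GP) regression, the usual choice is to measure where the predictive covariance is largest.

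Many sensors and simulators also return gradients. Yu, Zimmer and Nguyen-Tuong [15] proposed *BALGPD*, which conditions on values and gradients and then maximises the determinant, trace or largest eigenvalue of the predictive covariance of the values. They proved that gradients reduce this covariance on a common design. For the squared exponential kernel, they also showed that the decay bound of the gradient-free algorithm *BALGP* carries over.

This leaves open how much faster the active learner becomes, because observing gradients also changes the design. The change turns out to be harmful. At an interior maximum of the predictive variance, value and gradient are uncorrelated. Observing the gradient therefore lowers the variance around the maximum but not at it, and the learner is drawn back to the same place. We prove that this effect determines the convergence rate.

Our contributions are:

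- We find the exact worst-case rate of BALGPD for all differentiable Matérn models and all three criteria. It equals the rate of BALGP and is polynomially slower than random sampling (Theorem 1).
- For Matérn-3/2 models with exact gradients, on an interval or additive in any dimension, we prove the loss from every initial design (Theorem 2).
- We show that using the joint covariance of values and gradients gives the best rate of any design (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 compares the rates and Section 6 concludes. Complete proofs are in the supplementary materials.

## 2 Related Work

GP regression with derivatives is developed in [6, 11] and used for optimisation in [14]. Eriksson et al. [6] note that it lowers the variance on a given design. Hall and Yatchew [7] showed that derivative data reduce the effective dimension of passive nonparametric regression, with a parametric rate for $d=1$. Dai [4] treats ANOVA models. The benchmark rate in Theorem 3 is an instance of their phenomenon.

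Upper bounds for variance-based exploration usually follow the information gain argument of Srinivas et al. [12], which Zimmer et al. [16] adapted to D-optimal batches. Our upper bounds use it too. For noise-free data, rates are known for greedy selection of values [10] and for target-dependent selection of derivatives [8].

Holzenkamp et al. [9] observed that uncertainty sampling can lose to random sampling, and attribute this to oversampling the border of the input space. Our mechanism acts in the interior of a correctly specified model. We know of no earlier proof that it changes the rate.

## 3 Batch Active Learning in GP Regression

### 3.1 Gaussian Process Regression with Derivatives

Let $\mathcal X=[0,1]^d$, and let $f$ be a centred Matérn GP on $\mathbb R^d$ with smoothness $\nu>1$ and inverse length scale $\kappa>0$. Put $s=\nu+d/2$. With the amplitude normalised, its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$ with norm
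$$\|\varphi\|^2=(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^s|\hat\varphi(\xi)|^2\,d\xi .$$

A query at $x$ returns $f(x)$ and $\nabla f(x)$ with independent Gaussian noise. The noise variance is $\sigma^2>0$ on the value and $\tau^2\ge0$ on each partial derivative. The model of [15] has $\tau=\sigma$. For a design $D$, that is, a finite multiset of inputs, and a bounded functional $\lambda$,
$$\operatorname{Var}(\lambda f\mid D)=\sup_{E_D(\varphi)\le1}(\lambda\varphi)^2,\qquad E_D(\varphi)=\|\varphi\|^2+\sum_{x\in D}\Big(\frac{\varphi(x)^2}{\sigma^2}+\frac{|\nabla\varphi(x)|^2}{\tau^2}\Big).\tag{1}$$
For $\tau=0$ the last term is the constraint $\nabla\varphi(x)=0$.

We also consider the *additive model* $f(x)=\sum_{j=1}^d f_j(x_j)$, with independent one-dimensional Matérn-3/2 components and $\tau=0$. For $d=1$ it is the ordinary Matérn-3/2 model with exact derivatives.

### 3.2 The Active Learning Algorithm

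Fix a batch size $b$. For a candidate batch, let $\tilde\Sigma_p$ be the posterior covariance of its $b$ function values, and $\tilde\Sigma$ that of its values and gradients jointly.

Starting from an initial design, each round of **BALGPD** queries a batch in $\mathcal X^b$ maximising the determinant (D), trace (A) or largest eigenvalue (E) of $\tilde\Sigma_p$. The **joint rule** maximises the trace or largest eigenvalue of $\tilde\Sigma$ instead.

Let $v_t(x)$ be the posterior variance of $f(x)$ after $t$ rounds, that is, after $n=bt$ queries. Hyperparameters are fixed, so $\int_{\mathcal X}v_t$ is the mean integrated squared error of the posterior mean. Constants $c,C$ may depend on the model and on $b$, but not on $n$.

We have $\lambda_{\max}(\tilde\Sigma_p)\le\operatorname{tr}\tilde\Sigma_p\le b\max v_t$, with equality when one maximiser is repeated. So A- and E-optimal batches consist of maximisers of $v_t$. In the Matérn model an E-optimal batch must repeat one point, since values at distinct points are never perfectly correlated. In Theorem 1(ii) we break A-optimal ties in the same way.

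## 4 Theoretical Analysis

### 4.1 Information Gain

**Proposition 1.** *Let $x$ be an interior local maximiser of the posterior variance $v$. After $k$ queries at $x$, the variance at $x$ is $(1/v(x)+k/\sigma^2)^{-1}$, for every $\tau$.*

*Proof.* We have $0=\nabla v(x)=2\operatorname{Cov}(f(x),\nabla f(x))$. So the new gradient observations are independent of $f(x)$ and of the new value observations. ∎

The next bound is of standard type.

**Proposition 2.** *Consider either the family of values on $\mathcal X$, with $\alpha=2\nu/d$, or that of values and first partial derivatives, with $\alpha=(2\nu-2)/d$. For values in the additive model take $\alpha=3$.*

*(i) The prior covariance $G$ of any $t$ members satisfies $\log\det(I+\varsigma^{-2}G)\le Ct^{1/(1+\alpha)}$, for each fixed $\varsigma>0$.*

*(ii) Let $w_t$ be the largest posterior variance in the family. If every round $t$ observes a member with variance at least $cw_{t-1}$, then $w_t\le Ct^{-\alpha/(1+\alpha)}$.*

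In the additive model, the learner can move to a new location only after the noisy values have revealed a fixed share of the slope there.

**Proposition 3.** *In the additive model there are $\varepsilon,r_0>0$ with the following property. Let $x$ be a local maximiser of $v$ with $v(x)\le\varepsilon$. Suppose that $x_j\in(0,1)$ has distance $r\in(0,r_0]$ from the set of $j$-th coordinates of the design. Then*
$$\operatorname{Var}(\partial_jf(x)\mid\text{values and gradients})\le\tfrac23\operatorname{Var}(\partial_jf(x)\mid\text{gradients}).$$

The proofs are in Supplements A and C.

### 4.2 Decay in Predictive Covariance Matrix

**Theorem 1.** *Let $d\ge1$, $\nu>1$, $\tau\ge0$ and $b\ge1$, and run BALGPD with any of the three criteria. For all sufficiently large $n=bt$:*

*(i) From every initial design, $\max_{\mathcal X}v_t\le Cn^{-2\nu/(2\nu+d)}$.*

*(ii) There is an initial design, a regular grid with small balls removed, from which every run has*
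$$\int_{\mathcal X}v_t\ge c\,n^{-2\nu/(2\nu+d)}.$$

*(iii) For A- and E-optimality, and for $b=1$, this design has $O(n^{1-2/(2\nu+d)})$ points if $d\ge3$. The bound has an extra factor $\log n$ if $d=2$, and is $O(n)$ if $d=1$.*

*Proof (Sketch).* We leave about $h^{-d}$ voids of radius $h$, each with a variance peak of order $h^{2\nu}$. Gradients observed at a peak do not lower it. An information bound shows that all observations in the other voids lower it by only a small fraction. A typical void therefore needs about $h^{-2\nu}$ queries of its own. See Supplement B.

**Theorem 2.** *Fix any initial design, possibly empty, in the additive model. Suppose that either*

*(a) every query is a local maximiser of the variance at the start of its round, which includes A- and E-optimality with arbitrary ties, or*

*(b) $d=1$ and the batches are D-optimal.*

*Then each coordinate of the first $n$ queries takes only $O(n^{1/4})$ distinct values, and $\int_{\mathcal X}v_t\ge cn^{-3/4}$. Here the constants may depend on the initial design. In contrast, $n$ uniform random queries give $\max v\le C/n$ with probability tending to one.*

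*Proof (Sketch).* By Proposition 3, almost every new location consumes a constant amount of the information carried by the values. Only $O(n^{1/4})$ is ever supplied. Case (b) uses a separation argument. See Supplement C.

To describe what can be achieved, put
$$R_1(n)=\frac1n,\qquad R_2(n)=\frac{\log n}{n},\qquad R_d(n)=n^{-2\nu/(2\nu+d-2)}\quad(d\ge3).$$

**Theorem 3.** *Let $\tau>0$. Every $n$-point design has $\int_{\mathcal X}v\ge cR_d(n)$. From every initial design, the joint rule achieves $\max v_t\le CR_d(n)$. So do $n$ uniform random queries, with probability tending to one, and this last statement also holds for $\tau=0$.*

*Proof (Sketch).* A uniformly small gradient variance forces every small cube to contain its share of the queries. A sampling inequality then gives the rate. See Supplement D.

*Remark.* Let $d\ge3$, and let $n_0$ be the size of the design in Theorem 1(iii). To bring the error below $cR_d(n_0)$, BALGPD needs order $n_0^{1+2/(2\nu+d-2)}$ further queries. Random sampling needs $O(n_0)$.

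## 5 Evaluation of the Rates

We ran no experiments. The table evaluates the theorems at $\nu=3/2$, in the input dimensions of the three experiments of [15].

| Dimension | BALGPD, worst initial design | Joint rule or random sampling |
|---|---|---|
| 1 | $n^{-3/4}$ | $n^{-1}$ |
| 2 | $n^{-3/5}$ | $n^{-1}\log n$ |
| 7 | $n^{-3/10}$ | $n^{-3/8}$ |

## 6 Discussion & Conclusion

The choice between $\tilde\Sigma_p$ and $\tilde\Sigma$ decides the exponent of the guarantee. With $\tilde\Sigma_p$, gradients do not improve it at all. With $\tilde\Sigma$, the learner is rate-optimal.

The initial design in Theorem 1 depends on $n$. The statement for every initial design is proved only for $\nu=3/2$ with exact gradients. Whether it holds for general $\nu$, $d$ and $\tau$ remains open. We also do not treat the squared exponential kernel, growing batch sizes or re-estimated hyperparameters.

# Supplementary Materials

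Write $|\cdot|_{r,P}$ for the top-order Sobolev–Slobodeckij seminorm on $P$. Its square is superadditive over disjoint domains. Besides textbook Sobolev theory, we use two published results.

**(S) Sampling inequality** [2, Theorem 4.1]. Let $P$ be a bounded Lipschitz domain and $r>d/2$. If a finite set $Z\subset\bar P$ has sufficiently small fill distance $\delta$, then
$$\|g\|_{L^2(P)}^2\le C\Big(\delta^{2r}|g|_{r,P}^2+\delta^d\sum_{z\in Z}g(z)^2\Big)\qquad\text{for all }g\in H^r(P).$$

**(G) Boggio's formula** [1, 5]. The Dirichlet Green function of $(-\Delta)^s$ on the unit ball is a positive constant times
$$|x-y|^{2s-d}\int_0^{(1-|x|^2)(1-|y|^2)/|x-y|^2}u^{s-1}(1+u)^{-d/2}\,du .$$
Its diagonal is therefore $\gamma(1-|x|^2)^{2\nu}$ for some $\gamma>0$.

## A Upper Bounds

*Proof of Proposition 2.* Tile $\mathcal X$ by cubes of side $\ell$. The functions that are $L^2$-orthogonal on each cube to all polynomials of degree at most $s$ form a subspace of codimension at most $C\ell^{-d}$. On this subspace, the Bramble–Hilbert lemma gives $(\lambda\varphi)^2\le C\ell^{d\alpha}\|\varphi\|^2$ for every member $\lambda$ of the family.

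So $G$ is a sum of two positive semidefinite matrices, one of rank at most $C\ell^{-d}$ and one of trace at most $Ct\ell^{d\alpha}$. Its $j$-th eigenvalue is thus at most $Ctj^{-1-\alpha}$, and summing logarithms gives (i). In the additive model, apply the decomposition to each component.

For (ii), take $\varsigma=\max(\sigma,\tau)$ and the indicated member from each round. Discarding data or adding noise increases variances, so the chain rule gives
$$t\log(1+cw_t/\varsigma^2)\le\log\det(I+\varsigma^{-2}G).$$
Since $w_t$ is bounded, (ii) follows. ∎

*Proof of Theorem 1(i).* For A- and E-optimality, Proposition 2(ii) applies directly. For a D-optimal batch $x_1,\dots,x_b$ we use the usual maximal-volume argument. Under the posterior, write $f(y)=\sum_i c_if(x_i)+e$ with $e$ uncorrelated with the batch values. Let $u_i>0$ be the variance of $f(x_i)$ given the other batch values.

Replacing $x_i$ by $y$ cannot increase the determinant, so $c_i^2u_i+\operatorname{Var}e\le u_i$. Hence $v(y)\le(b+1)^2\max_iv(x_i)$, and Proposition 2(ii) applies again. ∎

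## B Proof of Theorem 1(ii) and (iii)

### B.1 Estimates in one void

Let $B_r$ be the open ball of radius $r$ about the origin, and $B=B_1$. Let $H_B$ consist of the elements of $H^s$ that vanish outside $B$. Call $W\in H^s$ *harmonic* if it is orthogonal to $H_B$.

Put $A=\{1\le|y|\le2\}$, $p=2s+d$ and $k=\lfloor\nu\rfloor+1$, so that $p-k>d$. Fix $\chi\in C_c^\infty(B_{1/2})$ equal to one near $\bar B_{1/4}$.

**Lemma 1.** *There are a constant $C$ and a function $\omega$ with $\omega(0+)=0$, depending only on $d$ and $\nu$, such that the following holds for $\kappa,\varepsilon\in(0,1]$.*

*(a) If $\|W\|\le1$ and $|W|\le\varepsilon$ on $A$, then $|W(y)|+|\nabla W(y)|\le C(1+|y|)^k$ and $\|W\|_{H^s(B_3)}\le C$.*

*(b) If $W$ is moreover harmonic, then $\sup_B|W|\le\omega(\varepsilon)+C\int_{|y|>2}|y|^{-p}|W(y)|\,dy$.*

*(c) Any harmonic functions $W_j$ satisfy*
$$\sum_j\|\chi W_j\|^2\le C\Big(\int(1+|y|)^{-p}\Big(\sum_jW_j(y)^2\Big)^{1/2}dy\Big)^2 .$$

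*Proof.* (a) Split $W$ at frequency $|\xi|=1$. The high part is bounded in the standard $H^s$ norm, hence in $C^1$. Since $k>\nu$, Cauchy–Schwarz bounds each derivative of order at least $k$ of the low part. So the low part is a polynomial of degree below $k$, plus a remainder whose derivatives of each order are $O((1+|y|)^k)$. The bound on $A$ controls the coefficients of the polynomial.

(b) Let $L=(\kappa^2-\Delta)^s$. Away from the origin, its convolution kernel is a constant times $(\kappa/|y|)^{p/2}\mathcal K_{p/2}(\kappa|y|)$, where $\mathcal K$ is the modified Bessel function. This is $O(|y|^{-p})$ uniformly in $\kappa$.

For $x\in\bar B$, let $G_x\in H_B$ represent evaluation at $x$. The distribution $T=\delta_x-LG_x$ vanishes in $B$, and $W(x)=\langle T,W\rangle$. Take $\theta\in C_c^\infty(B_2)$ equal to one on $B_{3/2}$. Then $(1-\theta)T$ is a function of size $O(|y|^{-p})$. It contributes at most $C\varepsilon$ plus the stated integral.

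The norms for $\kappa\in[0,1]$ are uniformly equivalent on $H_B$ and depend continuously on $\kappa$. So $\theta T$ ranges over a compact subset of $H^{-s}$ as $(x,\kappa)$ ranges over $\bar B\times[0,1]$. Dilate it slightly outwards and mollify. For every $\vartheta>0$ this gives, uniformly in $(x,\kappa)$, a function $g$ supported in $A$ with $\|\theta T-g\|_{H^{-s}}\le\vartheta$ and $\|g\|_{L^1}\le C_\vartheta$. By (a), $|\langle\theta T,W\rangle|\le C\vartheta+C_\vartheta\varepsilon$. Take the infimum over $\vartheta$.

(c) Let $P$ have Fourier transform $(1-\zeta(\xi))(\kappa^2+|\xi|^2)^{-s}$, where $\zeta\in C_c^\infty$ is even and equals one near zero. Then $P\in H^s$. Integration by parts in $\xi$ shows that $(1-\chi)P$ is bounded in the Schwartz class, uniformly in $\kappa$. Hence
$$L(\chi P)=\delta_0-M,\qquad M=\check\zeta+L((1-\chi)P),$$
and the kernel bound shows that $M$ and each of its derivatives are $O((1+|y|)^{-p})$.

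For $|x|\le1/2$ the translate $(\chi P)(\cdot-x)$ lies in $H_B$, so $W_j(x)=\int M(y-x)W_j(y)\,dy$. Differentiate up to order $\lceil s\rceil$ and apply Minkowski's inequality. ∎

### B.2 The initial design

Fix an integer $K\ge3$, and take $h$ with $1/(8Kh)\in\mathbb N$. Tile $\mathcal X$ by cubes of side $2Kh$. From each of the $N=(4Kh)^{-d}$ tiles in $[1/4,3/4]^d$, remove the concentric open ball of radius $h$, called a *void*. Note that $N$ is even.

Let $\Omega$ be the remaining set, and $D=\Omega\cap\rho^{-1/d}\mathbb Z^d$. Put $g_1(h)=1/h$, $g_2(h)=\log(1/h)$ and $g_d(h)=h^{2-d}$ for $d\ge3$.

**Lemma 2.** *For every $K$ and $\varepsilon$ there is $\Lambda$, independent of $h$, such that $\rho\ge\Lambda h^{-2\nu}g_d(h)$ implies $v_0\le\varepsilon^2h^{2\nu}$ on $\Omega$.*

*Proof.* The components $P$ of the full or perforated tiles are translated dilates, by $h$, of finitely many Lipschitz domains. Since $\rho h^d\ge c\Lambda$, (S) applies on each of them when $\Lambda$ is large. Apply it with $r=s-1>d/2$ to $\varphi$ and its partial derivatives, and sum. This gives
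$$\rho\|\varphi\|_{H^1(\Omega)}^2\le CE_D(\varphi).$$

The mean $\bar\varphi_P$ satisfies $\bar\varphi_P^{\,2}\le Cg_d(h)\|\varphi\|_{H^1(\Omega)}^2$. For $d=1$ this is Cauchy–Schwarz. For $d\ge2$, extend $\varphi$ into each void from the surrounding annulus, applying a fixed rescaled extension operator to $\varphi$ minus its annular mean. Then extend to $\mathbb R^d$. By Poincaré's inequality the $H^1$ norm grows by a factor independent of $h$. Finally,
$$\big\|\mathbf 1_P/|P|\big\|_{H^{-1}}^2\le C\int_{|\xi|<1/h}\frac{d\xi}{1+|\xi|^2}+Ch^{2-d}\le Cg_d(h).$$

By compact embedding and scaling, for every $\vartheta>0$,
$$\sup_P|\varphi-\bar\varphi_P|^2\le\vartheta h^{2\nu}|\varphi|_{s,P}^2+C_\vartheta h^{2-d}\|\nabla\varphi\|_{L^2(P)}^2 .$$
So (1) gives $v_0\le C\vartheta h^{2\nu}+C_\vartheta g_d(h)/\rho$ on $\Omega$. Choose $\vartheta$ and then $\Lambda$. ∎

### B.3 The dynamics

Divide lengths by $h$ and function values by $h^\nu$. The process is again Matérn, now with parameter $\kappa h$ and value noise variance $\sigma^2h^{-2\nu}$. Lemma 2 becomes $v_0\le\varepsilon^2$ on $\Omega$. Write $E_t$ for the energy (1) after round $t$.

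**Step 1: constants.** Centre a void $B$ at the origin. On $H_B$ we have $E_0=\|\cdot\|^2$, and the $E_0$-orthogonal complement of $H_B$ consists of harmonic functions. Let $(W_j)$ be an orthonormal basis of this complement, and put $q^2=\sum_jW_j^2$. Thus $q(y)$ is the supremum of $|W(y)|$ over its unit ball. By (G), as $h\to0$,
$$v_0(x)=(1-o(1))\,\gamma(1-|x|^2)^{2\nu}+q(x)^2\qquad\text{on }B,$$
where the first factor is at most one.

We have $q\le\varepsilon$ for $1\le|y|\le K$, and $q\le C(1+|y|)^k$ everywhere by Lemma 1(a). By Lemma 1(b) and (c), both $\sup_Bq$ and $\sum_j\|\chi W_j\|^2$ are arbitrarily small when $K$ is large and $\varepsilon$ is small.

By Lemma 1(a), functions with $E_0\le1$ are $C_1$-Lipschitz on $B$, where $C_1=C_1(d,\nu)$. Choose $\delta\le1/4$ with $(2C_1\delta)^2\le\gamma/2$, and call $\bar B_\delta$ the *core* of the void. Choose $\eta\in(0,1/10)$ with $(1-\delta^2)^{2\nu}\le1-5\eta$. Now fix $K$ large. For all sufficiently small $\varepsilon$ and $h$:

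- $v_0\le2\gamma$ on the whole domain, and $v_0<(1-4\eta)\gamma$ outside the cores;
- $v_0\ge(1-\eta)\gamma$ at the centre of each void;
- $\sum_j\|\chi W_j\|^2\le\eta/4$ for each void.

Let $m_B$ be the current maximum variance over the core of $B$. Let $\mu_t$ be the $(N/2)$-th smallest of these numbers after round $t$.

**Step 2: observations inside a void.** Suppose that $\mu_{t-1}\ge(1-3\eta)\gamma$ and that all queries of earlier rounds lie in cores. We claim that the queries of round $t$ lie in cores. We also claim that each queried void satisfies
$$m_B\ge\mu_{t-1}-Ch^{2\nu}\tag{2}$$
after its own observations of that round, before the rest of the batch is taken into account.

If the batch repeats one maximiser $x$, then $v_{t-1}(x)\ge\mu_{t-1}$. So $x$ lies in a core, and Proposition 1 gives (2). This covers A- and E-optimality and $b=1$, with $\varepsilon$ independent of $h$.

For D-optimality with $b\ge2$, choose $\varepsilon$ so small that $\omega(\varepsilon)+\varepsilon\le h^\nu$. A batch point $x$ maximises the variance $u$ conditional on the exact values at the other $b-1$ points. Orthonormalising these values gives
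$$u=v_{t-1}-\sum_{i<b}\varphi_i^2,\qquad E_{t-1}(\varphi_i)=1 .$$
If a void $B$ contains none of the other batch points, each $\varphi_i$ minimises $E_{t-1}$ over $\varphi_i+H_B$.

Fix $\varphi=\varphi_i$, and put $a_B=\sup_B|\varphi|\le\sqrt{2\gamma}$. For a void of the kind just described, write $\varphi=U+W$ with $U\in H_B$ and $W$ harmonic. The competitor $(1-\chi)W$ agrees with $\varphi$ outside $B$ and vanishes near the core. Therefore
$$\|U\|^2+\|W\|^2\le\|(1-\chi)W\|^2=\|W\|^2+\|\chi W\|^2 ,$$
and so $a_B\le\sup_B|W|+\sqrt\gamma\,\|\chi W\|$.

Now apply Lemma 1(b) and (c). We have $|\varphi|\le\varepsilon$ on $\Omega$. The exterior of the domain is at distance at least $1/(4h)$, and $|\varphi|\le Ch^{-\nu}$ there, so it contributes $Ch^{p-d-\nu}\le Ch^\nu$. Writing $z_B$ for the centres, we obtain
$$a_B\le Ch^\nu+C\sum_{B'\ne B}|z_B-z_{B'}|^{-p}a_{B'},$$
with $C$ independent of $K$.

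Let $\beta=\min(1,d/\nu)$, so that $p\beta>d$. Raise the inequality to the power $\beta$ and sum, using the trivial bound for the at most $b-1$ exceptional voids:
$$\sum_Ba_B^\beta\le C+CNh^{\nu\beta}+CK^{-p\beta}\sum_Ba_B^\beta .$$
We may assume that $K$ was chosen large enough to absorb the last term. Since $1/N\le Ch^{\nu\beta}$, the mean of $a_B^\beta$ is at most $Ch^{\nu\beta}$.

By Markov's inequality, more than half of the voids have $\sup_B|\varphi_i|\le Ch^\nu$ for all $i$. One of these has $m_B\ge\mu_{t-1}$. Thus
$$u(x)\ge\mu_{t-1}-Ch^{2\nu}\ge(1-4\eta)\gamma,$$
and $x$ lies in a core. No other batch point $x'$ lies in that core, since otherwise $u(x)\le\operatorname{Var}(f(x)-f(x'))\le\gamma/2$. Proposition 1, applied to the conditioned process, now gives (2), because removing the extra conditioning only increases variances.

**Step 3: observations outside a void.** Suppose that all queries so far lie in cores, and fix $B$. Order the observations by round, with those in $B$ first within each round. We claim that the observations outside $B$ lower $m_B$ by at most $\eta\gamma/2$ in total. All mutual informations below refer to the initial posterior.

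For an outside observation $O$, let $y_O$ maximise the variance over the core just before $O$ is made. Then $O$ lowers $m_B$ by at most
$$2\gamma(1-e^{-2I_O})\le4\gamma I_O,\qquad I_O=I\big(f(y_O);O\mid\text{earlier observations}\big).$$
Let $F$ collect all the $f(y_O)$ and all observations in $B$. By the chain rule, $I_O\le I(F;O\mid\text{earlier outside observations})$. Summing as in Massey's bound on directed information [3] gives
$$\sum_OI_O\le I(F;\text{outside observations}).$$

The centred process is a sum $f_B+w$ of independent parts. Here $f_B$ has reproducing kernel space $H_B$, and $w=\sum_j\xi_jW_j$ with independent standard normal $\xi_j$. Outside observations do not involve $f_B$.

Up to its mean, $F=\lambda w+(\lambda f_B+\text{noise})$, where $\lambda$ lists values and gradients in the core. Let $\Gamma$ be the covariance of the bracket. Since $\lambda W_j=\lambda(\chi W_j)$ and $\chi W_j\in H_B$, we have
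$$(a\cdot\lambda W_j)^2\le\|\chi W_j\|^2\,a^\top\Gamma a\qquad\text{for all }a .$$
So $\lambda W_j$ lies in the range of $\Gamma$. By data processing and $\log\det(I+M)\le\operatorname{tr}M$,
$$\sum_OI_O\le I(F;\lambda w)\le\frac12\sum_j(\lambda W_j)^\top\Gamma^+(\lambda W_j)\le\frac12\sum_j\|\chi W_j\|^2\le\frac\eta8 .$$
This proves the claim.

**Step 4: conclusion.** Let $\Psi_t$ be the sum of the $N/2$ smallest $m_B$ after round $t$. Equivalently,
$$\Psi_t=\max_\mu\Big(\frac N2\mu-\sum_B(\mu-m_B)_+\Big),$$
and the maximum is attained at $\mu_t$. Evaluate the bracket at $\mu_{t-1}$ and use (2). This shows that $\Psi_{t-1}-\Psi_t$ is at most $Cbh^{2\nu}$ plus the sum over all voids of the outside losses in round $t$. By Step 3,
$$\mu_t\ge\frac2N\Psi_t\ge(1-2\eta)\gamma-\frac{Cnh^{2\nu}}N .$$
The hypotheses of Step 2 therefore persist by induction as long as $n\le c_0Nh^{-2\nu}$, for a small constant $c_0$.

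Given $n$, take the largest admissible $h$ satisfying this inequality, so that $h\asymp n^{-1/(2\nu+d)}$. At least half of the voids then have $m_B\ge\gamma/2$, and $\sqrt{v_t}$ is $C_1$-Lipschitz on each of them. In the original units,
$$\int_{\mathcal X}v_t\ge cNh^{d+2\nu}\ge c'h^{2\nu},$$
which is (ii). When $\varepsilon$ is fixed, Lemma 2 allows $|D|\asymp h^{-2\nu}g_d(h)$, which is (iii). ∎

## C The Additive Matérn-3/2 Model

Each component has squared norm $\int(\varphi''^2+2\kappa^2\varphi'^2+\kappa^4\varphi^2)$. Call the $j$-th coordinates of the design *knots*.

*Proof of Proposition 3.* Put $z=x_j$. By symmetry, let the adjacent knots be $z-r$ and $z+r'$, with $r\le r'$, and put $r'=\infty$ if there is no knot on the right. Let $\ell=(1/r+1/r')^{-1}$. Denote the two variances in the statement by $V$ and $V_0$.

Let $\varphi(y)=\operatorname{Cov}(f(x),f_j(y)\mid D)$. Then $\|\varphi\|^2\le v(x)\le\varepsilon$, and $\varphi'$ vanishes at the knots. Away from the knots, $(\kappa^2-\partial^2)^2\varphi=\delta_z$. So $\varphi$ is $C^2$ near $z$, and $\varphi'''$ jumps by one at $z$.

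Since $\partial_jv(x)=2\varphi'(z)$ and $\partial_j^2v(x)=2(\varphi''(z)+V)$, maximality gives
$$\varphi'(z)=0,\qquad V\le-\varphi''(z).\tag{3}$$
Expand $\varphi'$ from $z$ to each adjacent knot, and bound the remainder using $\varphi''''=2\kappa^2\varphi''-\kappa^4\varphi$. This gives
$$\varphi'''(z-)=\frac{2\varphi''(z)}r+O(\sqrt\varepsilon),\qquad\varphi'''(z+)=-\frac{2\varphi''(z)}{r'}+O(\sqrt\varepsilon).\tag{4}$$
The second formula also holds for $r'=\infty$, because $\varphi$ then solves the homogeneous equation on $(z,z+1)$. The unit jump and (3) yield
$$V\le(\tfrac12+C\sqrt\varepsilon)\,\ell.\tag{5}$$

For $V_0$, put $r''=\min(r',\sqrt r)$. Let $\psi$ vanish to the left of $z-r$, and let $\psi'$ be the hat function on $[z-r,z+r'']$ with peak one at $z$. Then $\psi$ rises by at most $\sqrt r$. Bring it back to zero on $[2,3]$ with a fixed smooth profile. The slope of $\psi$ vanishes at all knots, and
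$$\|\psi\|^2\le\frac1r+\frac1{r''}+C\le\frac{1+C\sqrt r}\ell .$$
Hence $V_0\ge\ell/(1+C\sqrt r)$. Take $\varepsilon$ and $r_0$ small. ∎

*Proof of Theorem 2.*

**Counting knots in case (a).** Define
$$\Phi_t=2I(f;\text{all values up to round }t\mid\text{all gradients up to round }t)\ge0,$$
$$\Delta_t=2I(f;\text{values of round }t\mid\text{earlier values}).$$
By Proposition 2(i), $\sum_t\Delta_t\le Cn^{1/4}$.

Add the gradients of a round first. By the chain rule, $\Phi$ falls by twice the mutual information between the new gradients and the old values, given the old gradients. If Proposition 3 applies to some query of the round, the fall is at least $\log(V_0/V)\ge\log(3/2)$. Adding the new values then raises $\Phi$ by at most $\Delta_t$. So Proposition 3 applies in at most $C(\Phi_0+n^{1/4})$ rounds.

Any other round that creates a knot is of one of three kinds:

- It has a query with $v>\varepsilon$. Then $\Delta_t\ge\log(1+\varepsilon/\sigma^2)$, so there are $O(n^{1/4})$ such rounds.
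- It creates a knot at $0$ or $1$. There are at most $2d$ such rounds.
- It creates a knot farther than $r_0$ from all earlier ones. There are at most $d(1+1/r_0)$ such rounds.

Hence there are $O(n^{1/4})$ knots.

**Counting knots in case (b).** By Theorem 1(i), we may absorb finitely many rounds into the initial design and assume that it is nonempty and $v\le\varepsilon$. Let $z\in(0,1)$ be a new batch point, with $r\le r'$ as before. It maximises the variance $u$ conditional on the exact values at the other batch points. We claim that
$$u(z)\le C_0r^3.\tag{6}$$

We may assume that $r$ is small. If another batch point $z'$ lies within $4r$ of $z$, then $u(z)\le\operatorname{Var}(f(z)-f(z'))\le Cr^3$, because the slope at $z-r$ is known.

Otherwise put $r''=\min(r',4r)$ and $\ell''=(1/r+1/r'')^{-1}$. Define $\varphi$, $V$ and the energy $E$ with the extra conditioning. If $r'\le4r$, then (5) applies unchanged.

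If $r'>4r$, test the identity $E(\varphi,\psi)=\psi(z)$ with $\psi=\theta\varphi$. Here $\theta$ is a smooth cutoff that rises from zero to one inside $(z-r,z)$. The part of $E(\varphi,\psi)$ to the right of $z$ is nonnegative. Integration by parts shows that the part to the left is $-\varphi'''(z-)u(z)$. So $\varphi'''(z-)\ge-1$, and (3) with the first formula in (4) gives $V\le(\frac12+C\sqrt\varepsilon)r$, while $\ell''=4r/5$.

In both cases $V\le\frac23\ell''$ for small $\varepsilon$. Now define
$$\psi(y)=\begin{cases}\dfrac{(y-z+r)_+^2}{2r}-\dfrac{r\,\varphi(y)}{2u(z)},&y\le z,\\[3mm]-\dfrac{(z+r''-y)_+^2}{2r''}+\dfrac{r''\varphi(y)}{2u(z)},&y\ge z.\end{cases}$$
This function is $C^1$, satisfies all constraints, and has $\psi'(z)=1$. Since $E(\varphi)=u(z)$, the triangle inequality gives
$$\sqrt{\frac3{2\ell''}}\le V^{-1/2}\le E(\psi)^{1/2}\le\sqrt{\frac{1+Cr^2}{\ell''}}+\frac{2r}{\sqrt{u(z)}} .$$
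As $\ell''\le r$, this proves (6).

Let $K$ be a large constant and $\delta=(nK^2)^{-1/4}$, with $n$ large. We show by induction that every new interior point is at distance at least $\delta$ from the points of earlier rounds. If this has held so far, there are at most $C/\delta$ knots. By averaging, some interval of length $Kδ$ contains at most $CK$ knots, at most $CnK\delta$ observations, and none of the other batch points.

On this interval, build a function that rises from zero to one at the midpoint and returns to zero. Use cubic steps with zero slope at the knots, with heights proportional to the cubes of the gap lengths. On each half those cubes sum to at least $cK\delta^3$, by Hölder's inequality. So the energy is at most
$$\frac C{K\delta^3}+CnK\delta\le\frac{C'}{K\delta^3}.$$
Thus $u(z)\ge K\delta^3/C'$, and (6) gives $r\ge\delta$ once $K\ge C_0C'$. Again there are $O(n^{1/4})$ knots.

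**The error.** Take a gap of length $g$ between knots of the first coordinate. A bump in $f_1$ supported in this gap shows that $v_t\ge cg^3$ whenever $x_1$ lies in its middle half. Hence $\int v_t\ge c\sum g^4\ge cn^{-3/4}$, by Hölder's inequality.

For random queries, all gaps are $O(\log n/n)$ with probability tending to one. A function of unit energy has zero slope at the knots, so its oscillation on $\mathcal X$ is $O(\log n/n)$. Its smallest absolute value on the design is at most $\sigma/\sqrt n$. So $\max v\le C/n$. ∎

## D Proof of Theorem 3

Put $Q(\xi)=(\kappa^2+|\xi|^2)^s+n(1+|\xi|^2)$ and $J=(2\pi)^{-d}\int Q^{-1}$. Splitting the integral at $|\xi|=1/\ell$, where $\ell=n^{-1/(2s-2)}$, gives $J\asymp R_d(n)$.

**Lower bound.** Let $\hat\psi=1/Q$. Then $\psi(0)=\|\psi\|^2+n\|\psi\|_{H^1}^2=J$. For any $n$-point design,
$$\int_{\mathcal X}E_D(\psi(\cdot-z))\,dz\le CJ .$$
By (1) and Jensen's inequality, $\int_{\mathcal X}v\ge cJ$.

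Without gradients, the same argument with $L^2$ in place of $H^1$ gives the classical bound $cn^{-2\nu/(2\nu+d)}$. Supplement A shows that BALGP attains it.

**Upper bound.** A batch chosen by the joint rule contains a value or partial derivative with variance at least $w_{t-1}/(b(d+1))$. Proposition 2(ii) therefore gives $w_t\le C\ell^{2\nu-2}$.

Tile $\mathcal X$ by cubes of side $a\asymp K\ell$, and consider a cube containing $m$ design points. It supports a bump $\varphi$ with $\partial_1\varphi=1$ at the centre, $\|\varphi\|^2\le Ca^{2-2\nu}$ and $|\varphi|+|\nabla\varphi|\le C$. By (1),
$$1/w_t\le C(a^{2-2\nu}+m).$$
For a large constant $K$ this forces $m\ge c\ell^{2-2\nu}\ge c'na^d$ in every cube. Uniform random queries have the same property with probability tending to one. This follows from Chernoff's bound, because $na^d$ grows like a positive power of $n$.

Choose $\lfloor c'na^d\rfloor$ disjoint subdesigns, each with one point per cube. Apply (S) with $r=s-1$ to $\varphi$ and its partial derivatives on each subdesign, and average. Since $a^{2s-2}\asymp1/n$, this gives
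$$n\|\varphi\|_{H^1(\mathcal X)}^2\le CE_D(\varphi).$$

Stein's extension operator [13] is bounded on all integer-order Sobolev spaces, and hence on $H^s$ by interpolation. So $\varphi|_{\mathcal X}$ has an extension $\phi$ with $\int Q|\hat\phi|^2\le CE_D(\varphi)$. Cauchy–Schwarz gives $\varphi(x)^2\le CJE_D(\varphi)$ on $\mathcal X$, that is, $\max v\le CR_d(n)$. On a fixed design, setting $\tau=0$ only lowers the variance, which proves the last assertion. ∎
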